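\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,dsfont}
\usepackage[round]{natbib}
\usepackage[french,english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\tail}{tail}
\newcommand\one{\mathds{1}}
\newcommand\Esp{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\X{\mathbb{X}}
\newcommand\dd{\mathrm{d}}

\begin{document}

\begin{center}
\Large\textsc{Integration of bounded monotone functions on an arbitrary ordered space: Minimax errors, and near-optimality of unbiased Monte Carlo methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\selectlanguage{french}
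{\bf Résumé.} Nous déterminons, à des facteurs logarithmiques près sur le nombre d'évaluations, l'erreur minimax des méthodes de Monte Carlo pour l'intégration des fonctions monotones bornées, quels que soient l'ordre partiel (fermé) et la loi de probabilité. Un même paramètre combinatoire gouverne les cas séquentiel et non séquentiel. Dans les deux cas, des méthodes sans biais suffisent.

{\bf Mots-clés.} Ordre partiel, antichaînes, erreur minimax, stratification, méthodes séquentielles

\medskip\selectlanguage{english}
{\bf Abstract.} We determine the minimax error of Monte Carlo integration of bounded monotone functions, up to logarithmic factors in the sample size, for every closed partial order and every probability distribution on a Polish space. All constants are absolute. A single combinatorial parameter, which measures unions of antichains, governs both the sequential and the nonsequential case. Up to these factors, stratified sampling with random strata is always optimal among nonsequential methods, and an unbiased control variate method is always optimal among all methods. We deduce exactly which pairs of sequential and nonsequential orders of convergence are possible. The sequential result extends to every class of $[0,1]$-valued functions that is closed under maximum and minimum.

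\section{Introduction}

This article is about computing $S(f)=\int_\X f\,\dd\mu$ from $n$ evaluations of~$f$, when all that is known of~$f$ is that it is bounded and non-decreasing for a given partial order. A typical example is a risk that increases with several dependent doses, and also depends in an unspecified way on other covariates. Throughout, $\X$ is a Polish space, $\le$ is a partial order whose graph is closed, $\mu$ is a known Borel probability measure, and $F$ is the class of non-decreasing Borel functions $\X\to[0,1]$. This covers all finite ordered sets and all distributions on~$\mathbb{R}^d$. It also covers partial monotonicity, where two points are comparable only if their remaining coordinates agree.

For the uniform distribution on $[0,1]$, \citet{kiefer} found the optimal deterministic method. \citet{novak} showed that the minimax Monte Carlo error has order $n^{-1}$ for nonsequential methods and $n^{-3/2}$ for sequential ones; see \citet{gaillard} for bounds that depend on~$f$. \citet{basak} proved that stratified sampling comes within a factor~$8$ of the smallest worst-case variance of an unbiased nonsequential method. They named sequential methods and partial monotonicity in several variables as the next problems. On the cube $[0,1]^d$, \citet{papa} obtained the sequential order $n^{-1/2-1/d}$ and the nonsequential upper bound $n^{-1/2-1/(2d)}$. The dependence on~$d$ was studied by \citet{hnw} for deterministic methods, and by \citet{kunsch} for randomized approximation. The upper bounds for integration in these works rely on the geometry of the interval or of the cube. To our knowledge, no characterization of the minimax error is available for a general order or a general distribution.

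We give one here. It involves a parameter $A(n,k)$, roughly the largest mass that can be arranged in $k$ layers of mutually incomparable blocks, the $n$ heaviest blocks not being counted. We prove that the nonsequential and sequential minimax errors are respectively
\[
\frac1{\sqrt n}\,\sup_{k\ge1}\frac{A(n,k)}{\sqrt k}
\qquad\text{and}\qquad
\frac1{\sqrt n}\,\sup_{k\ge1}\frac{A(n,k)}{k},
\]
up to factors $\log^3 n$ and $\log^4 n$ in the sample size. Section~\ref{sec:lower} establishes the lower bounds. The upper bounds are the main contribution, since good methods must be derived from the mere absence of large families of incomparable blocks. Section~\ref{sec:lemmas} provides the tools, which Sections~\ref{sec:strata} and~\ref{sec:seq} use to obtain unbiased methods. Section~\ref{sec:orders} describes the possible orders of convergence, and Section~\ref{sec:disc} discusses what remains open.

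\section{Lower bounds for the maximal $L^2$ error}
\label{sec:lower}

A Monte Carlo method draws a random seed, evaluates $f$ at points that depend measurably on the seed and on the values already observed, and returns a measurable function $\hat S(f)$ of the seed and the values. It is nonsequential if the points depend on the seed only. Its maximal error is
\[
e(\hat S)=\sup_{f\in F}\Esp\bigl(|\hat S(f)-S(f)|^2\bigr)^{1/2}.
\]
Let $e_n^{\rm seq}$ be the infimum of $e(\hat S)$ over all methods with at most $n$ evaluations, and $e_n^{\rm non}$ the infimum over the nonsequential ones. We always take $n\ge2$. Until Section~\ref{sec:orders}, the letter~$C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants.

For a finite family $(a_j)$ of non-negative numbers, let $\tail_n(a_j)$ be the sum that remains when the $n$ largest terms are deleted. We have $\tail_{m+n}(a_j+a'_j)\le\tail_m(a_j)+\tail_n(a'_j)$ and, for $s>0$,
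\begin{gather}
\tail_n(a_j)\ \ge\ \textstyle\sum_j\min(a_j,s)-ns,\label{eq:t1}\\
\tail_n(a_j)\ge ns\ \Longrightarrow\ \textstyle\sum_j\min(a_j,s)\ge ns.\label{eq:t2}
\end{gather}
For \eqref{eq:t2}, note that either $n$ terms are at least~$s$, or all the remaining terms are less than~$s$.

A finite family of disjoint Borel sets $B_j$, called \emph{blocks}, has \emph{height at most~$k$} if there are labels $l_j\in\{1,\dots,k\}$ such that
\[
x\in B_i,\quad y\in B_j,\quad i\ne j,\quad x\le y\quad\Longrightarrow\quad l_i<l_j .
\]
Let $A(n,k)$ be the supremum of $\tail_n(\mu(B_j))$ over such families. Set $A(n,\infty)=\sup_kA(n,k)$ and
\[
U_n=\sup_{k\ge1}\frac{A(n,k)}{\sqrt k},\qquad V_n=\sup_{k\ge1}\frac{A(n,k)}{k}.
\]
Both sequences are non-increasing.

\begin{remark}
A family of singletons has height at most~$k$ exactly when it is a union of $k$ antichains. Thus $A(n,k)$ is a version, for blocks, of the parameter of \citet{greene}.
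\end{remark}

\begin{theorem}\label{th:lower}
For every $(\X,\le,\mu)$,
\[
e_n^{\rm non}\ge\frac{U_{6n}}{12\sqrt n}\qquad\text{and}\qquad e_n^{\rm seq}\ge\frac{V_{6n}}{12\sqrt n}.
\]
\end{theorem}

The proof uses the averaging argument of \citet{bakhvalov}, after a regrouping of the blocks.

\begin{lemma}\label{lem:group}
Let $1\le k\le\infty$ and $0<6ns<A(6n,k)$. There is a family of $2n$ blocks of measure at least~$s$ that has height at most $\min(k,2n)$. Consequently $A(6n,k)\le6A(n,\min(k,2n))$, and
\begin{equation}\label{eq:Ainf}
A(6n,\infty)\le\min\bigl(6\sqrt{2n}\,U_n,\ 12n\,V_n\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take a labelled family with $\tail_{6n}(\mu(B_j))\ge6ns$, and give $B_j$ the weight $\min(\mu(B_j),s)$. By~\eqref{eq:t2} the total weight is at least $6ns$. If $k\le2n$, merge blocks of equal label into groups of weight in $[s,2s)$. A weight less than~$s$ is left over for each label, so at least $2n$ groups are formed. If $k>2n$, list the blocks by non-decreasing label and merge consecutive blocks in the same way. Again at least $2n$ groups are formed, and we label the first $2n$ by their rank. In both cases $A(n,\min(k,2n))\ge ns$, which gives the remaining claims.
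\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $k$ and $0<s<A(6n,k)/(6n)$. By Lemma~\ref{lem:group} and inner regularity, there are compact blocks $B_1,\dots,B_{2n}$ of measure at least~$s$, with labels $l_j\le k$. The sets $B_j^\uparrow=\{y: x\le y\text{ for some }x\in B_j\}$ are closed. Let $\Lambda(x)=\max\{l_j:x\in B_j^\uparrow\}$, with $\max\emptyset=0$, and let $B_j'$ be the set of points at which $j$ is the only index attaining this maximum. The $B'_j$ are disjoint, and $B_j\subset B_j'$. For $J\subset\{1,\dots,2n\}$, put
\[
h_J=\Lambda-\textstyle\sum_{j\in J}\one_{B'_j}.
\]
This function takes values in $\{0,\dots,k\}$ and is non-decreasing. Indeed, if $x\le y$, then either $\Lambda(y)\ge\Lambda(x)+1$, or $\Lambda(y)=\Lambda(x)$, in which case $y\in B'_j$ implies $x\in B'_j$.

Draw $J$ uniformly and take $f=h_J/k$. Each evaluation reveals at most one of the bits $\one_J(j)$. Given the seed and the revealed bits, at least $n$ bits remain independent and fair. The conditional variance of $S(f)$ is thus at least $ns^2/(4k^2)$, whence $e_n^{\rm seq}\ge\sqrt n\,s/(2k)$.

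For a nonsequential method, take $f=\one\{h_J\ge t\}$, with $t$ independent and uniform on $\{1,\dots,k\}$. At least $n$ of the sets $B'_j$ are not visited, and they do not depend on $(J,t)$. Given the seed, $t$ and the bits of the visited sets, each unvisited set with $l_j=t$ contributes at least $s^2/4$ to the variance of $S(f)$. Averaging over~$t$ gives $(e_n^{\rm non})^2\ge ns^2/(4k)$. It remains to take suprema over $s$ and~$k$.
\end{proof}

\section{Random sets and a minimax lemma}
\label{sec:lemmas}

Let $(Z,\lambda)$ be a probability space, and let $H$ be a random measurable subset of~$Z$ that takes finitely many values, each with positive probability. Define
\[
p(a)=\Prob(a\in H),\qquad \rho(a,b)=\Esp\,|\one_H(a)-\one_H(b)| .
\]
Balls are closed balls for the pseudo-metric~$\rho$. The \emph{classes} are the balls of radius zero, and there are finitely many of them.

The next lemma says that if $p$ is nearly constant on a set and balls are light, then a fixed fraction of this set splits into many pieces, which are mutually incomparable when $H$ is an upper set. The construction adapts the random monotone functions of \citet{talagrand} on the discrete cube, with independent copies of~$H$ in place of the coordinates.

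\begin{lemma}\label{lem:key}
Let $q\in(0,1]$, $\delta,s>0$, and let $\ell\ge1$ be an integer. Let $D\subset\{qe^{-1/\ell}<p\le q\}$ be measurable. Assume that $\lambda(D)\,e^{-\delta\ell/(2q)}\le s$, and that every ball of radius~$\delta$ meets $D$ in a set of measure at most~$s$. Then there are sets $T_1,\dots,T_M$, each an intersection of values of~$H$, such that the sets $P_j=(D\cap T_j)\setminus\bigcup_{i\ne j}T_i$ satisfy
\[
\sum_{j=1}^M\min\bigl(\lambda(P_j),11s\bigr)\ge\frac{\lambda(D)}{22}.
\]
\end{lemma}

\begin{proof}
Put $u=q^\ell$ and $M=\lceil1/(2u)\rceil$, so that $1/2\le Mu\le1$ and $(M-1)u\le1/2$. Let the $T_j$ be independent, each the intersection of $\ell$ independent copies of~$H$. For $a\in D$ we have $u/e\le\Prob(a\in T_j)\le u$. So $a$ lies in exactly one $T_j$ with probability at least $M(u/e)(1-(M-1)u)\ge1/(4e)$, and
\[
\Esp\textstyle\sum_j\lambda(P_j)\ge\lambda(D)/11 .
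\]
If $a,b\in D$ and $\rho(a,b)>\delta$, then
\[
\Prob(a,b\in H)=\tfrac12\bigl(p(a)+p(b)-\rho(a,b)\bigr)\le q-\delta/2,
\]
and hence $\Prob(a,b\in T_1)\le u\,e^{-\delta\ell/(2q)}$. For the other pairs in~$D$ this probability is at most~$u$. Therefore
\[
\Esp\textstyle\sum_j\lambda(P_j)^2\le M\,\Esp\,\lambda(D\cap T_1)^2
\le Mu\,\lambda(D)\bigl(s+\lambda(D)e^{-\delta\ell/(2q)}\bigr)\le2s\lambda(D).
\]
Since $\min(z,11s)\ge z-z^2/(44s)$, the sum in the statement has expectation at least $\lambda(D)/11-\lambda(D)/22$.
\end{proof}

We will design methods for finitely supported priors, and then pass to the worst case as follows.

\begin{lemma}\label{lem:minimax}
Let $\Psi$ and $\Xi$ be non-empty bounded subsets of a real Hilbert space. Suppose that for every finite convex combination $\xi$ of elements of~$\Xi$ there is $\psi\in\Psi$ with $\langle\psi,\xi\rangle\le c$. Then, for every $\varepsilon>0$, some finite convex combination $\psi$ of elements of~$\Psi$ satisfies $\sup_{\xi\in\Xi}\langle\psi,\xi\rangle\le c+\varepsilon$.
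\end{lemma}

\begin{proof}
The closed convex hull $K$ of~$\Psi$ is weakly compact, and the inner product is bilinear and weakly continuous in~$\psi$. The minimax theorem of \citet{fan} gives
\[
\min_{\psi\in K}\ \sup_{\xi\in\operatorname{conv}\Xi}\langle\psi,\xi\rangle=\sup_{\xi\in\operatorname{conv}\Xi}\ \min_{\psi\in K}\langle\psi,\xi\rangle\le c .
\]
Approximate a minimizer in norm, and use the boundedness of~$\Xi$.
\end{proof}

\section{Stratified sampling}
\label{sec:strata}

A stratified design consists of a finite Borel partition of~$\X$ into strata~$E$, and of a number $n_E\ge1$ for each stratum of positive measure. Null strata are ignored. With independent points $X_{E,i}\sim\mu(\cdot\mid E)$, the estimator $\hat S(f)=\sum_E\frac{\mu(E)}{n_E}\sum_{i=1}^{n_E}f(X_{E,i})$ is unbiased, and
\begin{equation}\label{eq:var}
\Var\hat S(f)=\sum_E\frac1{2n_E}\iint_{E\times E}\bigl(f(x)-f(y)\bigr)^2\,\mu(\dd x)\,\mu(\dd y).
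\end{equation}
A \emph{random stratified method} draws its design at random from a finite list. It is nonsequential, linear and unbiased. Let $e_N^{\rm str}$ be the infimum of the maximal error over such methods with at most $N$ evaluations.

\begin{theorem}\label{th:str}
For every $(\X,\le,\mu)$ and every $N\ge Cn\log^3n$,
\[
e_N^{\rm str}\le U_n/\sqrt n .
\]
\end{theorem}

Applying this with $144n$ in place of~$n$, and comparing with Theorem~\ref{th:lower}, we see that stratification matches any nonsequential method, even a biased or nonlinear one, after a logarithmic increase of the sample size.

\begin{corollary}\label{cor:str}
If $N\ge Cn\log^3n$, then $e_N^{\rm str}\le e_n^{\rm non}$.
\end{corollary}

The strata will be sets of small $\rho$-diameter. Grouping points that a random set rarely separates is an idea from the theory of low crossing numbers \citep{chazelle}. There the required covering bounds come from bounds on the shatter functions. Here they come from Lemma~\ref{lem:key}.

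\begin{proof}[Proof of Theorem~\ref{th:str}]
Let $H$ be a random Borel upper set (so that $\one_H\in F$) with finitely many values, and take $(Z,\lambda)=(\X,\mu)$. The function $p$ is non-decreasing, and $p(x)<p(y)$ whenever $x\le y$ lie in different classes. The classes therefore form a family of finite height. Let $R$ be the complement of the $6n$ heaviest classes. By~\eqref{eq:Ainf},
\begin{equation}\label{eq:R}
\mu(R)^2\le72\,n\,U_n^2 .
\end{equation}

\emph{Step 1: covering.} We claim that, for $\delta\in(0,1]$, the set $R$ can be covered by $O(n\log n)$ balls of radius~$\delta$, except for a subset $W$ with
\begin{equation}\label{eq:cover}
\delta\,\mu(W)^2\lesssim U_n^2\log n .
\end{equation}
Put $L=\log(500n)$, $q_1=1$, $\ell_i=\lceil2Lq_i/\delta\rceil$ and $q_{i+1}=q_ie^{-1/\ell_i}$. Let $k$ be the first index with $q_{k+1}\le\delta/2$. For $i\le k$ we have $\ell_i\le3Lq_i/\delta$, so $q_i-q_{i+1}\ge q_i/(2\ell_i)\ge\delta/(6L)$. Hence $k\le6L/\delta$.

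Suppose that $W\subset\{p>\delta/2\}$ has positive measure, and meets every ball of radius~$\delta$ in measure at most $s=\mu(W)/(500n)$. Lemma~\ref{lem:key} applies to each set $D_i=W\cap\{q_{i+1}<p\le q_i\}$, $i\le k$, and gives upper sets $T_{i,j}$ and disjoint pieces $P_{i,j}$. Label $P_{i,j}$ by $k+1-i$. If $x\in P_{i,j}$, $y\in P_{i',j'}$ and $x\le y$, then $i'\le i$ because $p$ is non-decreasing. If $i'=i$, then $y\in T_{i,j}$, which forces $j'=j$. The pieces thus have height at most~$k$, and \eqref{eq:t1} gives
\begin{equation}\label{eq:44}
A(n,k)\ge\frac{\mu(W)}{22}-11ns\ge\frac{\mu(W)}{44}.
\end{equation}

The set $\{p\le\delta/2\}$ lies in a single ball of radius~$\delta$. Remove this ball from~$R$ and call the remainder~$W$. As long as $\mu(W)>44A(n,k)$, the above shows that some ball contains more than a fraction $1/(500n)$ of~$W$, and we remove it. After at most $\lceil500n\log n\rceil$ such steps, $\mu(W)\le\max(44A(n,k),\mu(R)/n)$. Now \eqref{eq:cover} follows from \eqref{eq:R} and from $\delta A(n,k)^2\le\delta kU_n^2\le6LU_n^2$.

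\emph{Step 2: strata.} Let $I=\lceil\log_2n\rceil$. For $1\le i\le I$, let $O_i$ be the union of the balls obtained for $\delta=2^{-i}$, and let $O_0=\X$, a ball of radius~$1$. The sets $R_i=(R\cap O_i)\setminus\bigcup_{j>i}O_j$ partition~$R$ and satisfy
\[
2^{-i}\mu(R_i)^2\lesssim U_n^2\log n .
\]
For $i<I$ this follows from \eqref{eq:cover}, since $R_i\subset R\setminus O_{i+1}$. For $i=I$ it follows from~\eqref{eq:R}.

Split each $R_i$ into $O(n\log n)$ strata of diameter at most $2^{1-i}$. Give such a stratum $n_E=\lceil m\,\mu(E)/\mu(R_i)\rceil$ points, where $m$ is chosen below. Each of the $6n$ heaviest classes is a further stratum, of diameter zero, and receives one point. By~\eqref{eq:var}, the variance for $f=\one_H$, averaged over~$H$, is at most
\[
\sum_{i=0}^I\sum_{E\subset R_i}\frac{2^{-i}\mu(E)^2}{n_E}
\le\frac1m\sum_{i=0}^I2^{-i}\mu(R_i)^2\lesssim\frac{U_n^2\log^2n}{m}.
\]
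This average is at most $U_n^2/n$ for a suitable $m=O(n\log^2n)$. The design then has $O(n\log^3n)$ points.

\emph{Step 3: worst case.} For an upper set~$H$, the variance~\eqref{eq:var} of $f=\one_H$ is the inner product in $L^2(\mu\otimes\mu)$ of
\[
\psi=\sum_E\frac{\one_{E\times E}}{2n_E}\qquad\text{and}\qquad\xi_H(x,y)=|\one_H(x)-\one_H(y)|.
\]
Both are bounded by~$1$. Lemma~\ref{lem:minimax} provides a random stratified method with at most $N$ points and variance at most $U_n^2/n+\varepsilon$ for every Borel upper set. The same bound holds for all $f\in F$, because $\psi\ge0$ and
\[
(f(x)-f(y))^2\le|f(x)-f(y)|=\int_0^1\xi_{\{f>t\}}(x,y)\,\dd t.\qedhere
\]
\end{proof}

\section{Sequential sampling with a control variate}
\label{sec:seq}

We now consider methods with two phases. The first phase is sequential. It produces a function $g:\X\to[0,1]$ and a positive probability density $w$ with respect to~$\mu$. The second draws independent points $Y_1,\dots,Y_{N'}$ with density~$w$, and returns
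\[
\hat S(f)=S(g)+\frac1{N'}\sum_{i=1}^{N'}\frac{f(Y_i)-g(Y_i)}{w(Y_i)}.
\]
Conditioning on the first phase shows that this estimator is unbiased, with
\begin{equation}\label{eq:cv}
\Var\hat S(f)\le\frac{\mathcal R(f)}{N'},\qquad \mathcal R(f)=\Esp\int\frac{(f-g)^2}{w}\,\dd\mu .
\end{equation}
Let $e_N^{\rm cv}$ be the infimum of the maximal error over such methods with at most $N$ evaluations in total.

\begin{theorem}\label{th:seq}
For every $(\X,\le,\mu)$ and every $N\ge Cn\log^4n$,
\[
e_N^{\rm cv}\le V_n/\sqrt n .
\]
\end{theorem}

As before, Theorem~\ref{th:lower} turns this into a comparison with all methods.

\begin{corollary}\label{cor:seq}
If $N\ge Cn\log^4n$, then $e_N^{\rm cv}\le e_n^{\rm seq}$.
\end{corollary}

We deduce Theorem~\ref{th:seq} from a statement that does not refer to the order. Let $G$ be a \emph{lattice}, that is, a non-empty class of Borel functions $\X\to[0,1]$ that contains the maximum and the minimum of any two of its members. Examples are~$F$, the indicators of upper sets, and the functions that are non-decreasing in some variables and Lipschitz, with a given constant, in the others.

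A \emph{system of bumps} in~$G$ is a finite family of functions $\varphi_j\ge0$, with disjoint sets $\{\varphi_j>0\}$, for which there is $f_0$ such that $f_0+\sum_{j\in J}\varphi_j\in G$ for all~$J$. Let $b_n$ be the supremum of $\tail_n(S(\varphi_j))$ over these systems. Let $\tau_n\le1$ be the supremum of $\tail_n(\mu(E_j))$ over the partitions $(E_j)$ generated by finitely many sets $\{f\ge t\}$ with $f\in G$.

\begin{theorem}\label{th:lattice}
Let $\gamma\ge1$ and $N\ge C\gamma^2n\log^3n$. The minimal errors over any lattice~$G$ satisfy
\[
e_n^{\rm seq}(G)\ge\frac{b_{4n}}{8\sqrt n}\qquad\text{and}\qquad
e_N^{\rm cv}(G)\lesssim\frac{b_n\log n+n^{-\gamma}\tau_n}{\sqrt N}.
\]
\end{theorem}

\begin{remark}
Since $\gamma$ is arbitrary, the classical lower bound of \citet{bakhvalov} gives the exact polynomial order of convergence for every lattice and every measure. The closest earlier result that we know is due to \citet{dereich}. For Lipschitz functions on a Banach space, they compare a control variate method with the bump function bound by means of quantization numbers. Their bumps are gaps between the two smallest distances to a finite set, and Step~2 below uses the same device.
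\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:lattice}]
If $0<4ns<b_{4n}$, then \eqref{eq:t2} allows us to add up bumps, as in Lemma~\ref{lem:group}, into $2n$ bumps of integral at least~$s$. Taking $J$ at random as in Theorem~\ref{th:lower} gives $e_n^{\rm seq}(G)\ge\sqrt n\,s/2$, which proves the lower bound.

For the upper bound, fix an integer $Q\ge2$ and put
\[
\bar b=b_n+1/Q,\qquad\bar\tau=\tau_n+1/Q,\qquad\eta=1/(12nQ).
\]
Let $Z=\X\times\{1/Q,2/Q,\dots,1\}$, and let $\lambda$ be the product of $\mu$ and the uniform distribution. For $f\in G$, put $H_f=\{(x,t)\in Z:f(x)\ge t\}$. The first phase only records values of the rounded function
\[
\bar f(x)=\lfloor Qf(x)\rfloor/Q=Q^{-1}\textstyle\sum_t\one_{H_f}(x,t).
\]
In Steps 1 to~4, $f$ is drawn from a finitely supported prior on~$G$. The posterior is always the prior conditioned on the recorded values. It has finitely many possible values, so choices that depend on it are measurable. The functions $p$ and $\rho$ refer to $H_f$ under the current posterior, and we put
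\[
\sigma=\sqrt{p(1-p)},\qquad\Phi=\int_Z\sigma\,\dd\lambda .
\]

\emph{Step 1: initialization.} Consider the finite partition of~$\X$ generated by the functions $\bar f$, for $f$ in the support of the prior. For each of its $n$ heaviest cells $E$ such that $\mu(E)\ge\eta$, evaluate $f$ at a point drawn from $\mu(\cdot\mid E)$. Then $\bar f$ is known on these cells. From now on $\lambda(\sigma>0)\le\tau_n+n\eta\le\bar\tau$, and in particular $\Phi\le\bar\tau$.

\emph{Step 2: heavy balls.} Let $\ell=\lceil128\log(500n)\rceil$. For each $q=\frac12e^{-i/\ell}$, $i=0,1,\dots$, such that $q>n^{-2\gamma}$, define two \emph{slabs} of level~$q$:
\[
\{qe^{-1/\ell}<p\le q\}\qquad\text{and}\qquad\{qe^{-1/\ell}<1-p\le q,\ p\ne1/2\}.
\]
The slabs are disjoint, and there are $O(\gamma\log^2n)$ of them. We have $q/4\le\sigma^2\le q$ on a slab of level~$q$, and $\sigma\le n^{-\gamma}$ outside the slabs. The sum of $\sqrt q$ over all slabs is $O(\log n)$.

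We claim that if $W$ lies in a slab of level~$q$ and $\lambda(W)>44\bar b$, then some ball of radius $q/64$ contains more than a fraction $1/(500n)$ of~$W$. Suppose not, and consider a slab of the first kind. Lemma~\ref{lem:key} applies with $D=W$, $\delta=q/64$ and $s=\lambda(W)/(500n)$. As in~\eqref{eq:44}, its pieces satisfy
\[
\tail_n(\lambda(P_j))\ge\lambda(W)/44>\bar b ,
\]
and in particular $M>n$. Since $G$ is closed under minimum, $T_j=H_{g_j}$ for some $g_j\in G$. Let $f_0=\max_{i\ne j}\min(g_i,g_j)$ be the pointwise second largest of these functions, and let $\varphi_j=(g_j-f_0)_+$. This is a system of bumps, because $f_0+\sum_{j\in J}\varphi_j$ is the maximum of $f_0$ and of the $g_j$, $j\in J$. Moreover, $(x,t)\in P_j$ implies $f_0(x)<t\le f_0(x)+\varphi_j(x)$. Hence
\[
\lambda(P_j)\le S(\varphi_j)+\mu(\varphi_j>0)/Q ,
\]
so that $\tail_n(\lambda(P_j))\le\bar b$, a contradiction.

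For a slab of the second kind, apply Lemma~\ref{lem:key} to $Z\setminus H_f$, which defines the same~$\rho$. Now $T_j=Z\setminus H_{g_j}$ with $g_j\in G$, since $G$ is closed under maximum. Let $f_1$ be the second smallest of the $g_j$, and let $\varphi_j=(f_1-g_j)_+$. All the functions $f_1-\sum_{j\in J}\varphi_j$ belong to~$G$, so this is again a system of bumps. As $(x,t)\in P_j$ implies $f_1(x)-\varphi_j(x)<t\le f_1(x)$, we reach the same contradiction.

\emph{Step 3: one round of evaluations.} In each slab~$D$, of level~$q$, use the claim to remove balls one after the other. Stop when the remainder $W_D$ has measure at most $44\bar b$, or after $2500n$ removals. Then
\[
\lambda(W_D)\le44\bar b+\lambda(D)/64 .
\]
Each removed part has diameter at most $q/32$ and measure at least $44\bar b/(500n)\ge\eta$. From each removed part, draw $z=(y,t)$ according to the normalized restriction of~$\lambda$, and evaluate $f$ at~$y$. The round uses $O(\gamma n\log^2n)$ evaluations.

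Let $\sigma'$ and $\Phi'$ refer to the posterior after the round, and take expectations given what precedes it. For $a\in Z$, $\sigma'(a)^2$ is the posterior variance of $\one_{H_f}(a)$, so $\Esp\,\sigma'(a)^2\le\sigma(a)^2$. If $a$ lies in the part from which $z$ was drawn, the observed bit $\one_{H_f}(z)$ is a predictor of $\one_{H_f}(a)$. As $z$ was drawn independently of~$f$,
\[
\Esp\,\sigma'(a)^2\le\Esp\,\rho(a,z)\le q/32\le\sigma(a)^2/8 .
\]
On the remainders we have
\[
\int_{W_D}\sigma\,\dd\lambda\le\sqrt q\,\lambda(W_D)\le44\,\bar b\sqrt q+\frac1{32}\int_D\sigma\,\dd\lambda .
\]
Since $8^{-1/2}+1/32<1/2$, Minkowski's inequality gives
\[
(\Esp\,\Phi'^2)^{1/2}\le\int_Z(\Esp\,\sigma'^2)^{1/2}\,\dd\lambda\le\frac\Phi2+C\bar b\log n+n^{-\gamma}\bar\tau .
\]
Perform $\lceil\gamma\log_2n\rceil$ rounds. By the triangle inequality in $L^2$ and Step~1, the final value of $\Phi$ satisfies, unconditionally,
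\begin{equation}\label{eq:Phi}
(\Esp\,\Phi^2)^{1/2}\lesssim\bar b\log n+n^{-\gamma}\bar\tau .
\end{equation}
The number of evaluations is at most some $m=O(\gamma^2n\log^3n)$, which depends neither on the prior nor on~$Q$.

\emph{Step 4: the control variate.} Let $g$ be the final posterior mean of~$\bar f$, and put
\[
r(x)=\frac1Q+\frac1Q\sum_t\sigma(x,t),\qquad w=\frac r{S(r)}.
\]
Then $S(r)=\Phi+1/Q\le1$, so $w\ge1/Q$. By the triangle inequality, the posterior mean of $(f(x)-g(x))^2$ is at most $r(x)^2$. The posterior mean of $\int(f-g)^2/w\,\dd\mu$ is therefore at most $S(r)^2$. By~\eqref{eq:Phi}, the prior mean of $\mathcal R(f)$ is at most
\[
c_Q=C\,(\bar b\log n+n^{-\gamma}\bar\tau)^2 .
\]

\emph{Step 5: worst case.} Extend each first phase built above to all $f\in G$, by ignoring any value that is inconsistent with the current posterior. Add unused draws from~$\mu$, so that there are exactly $m$ evaluations. Each point has, given the earlier points and rounded values, a density at most $1/\eta$ with respect to~$\mu$. For $y\in\X^m$ and $v\in\{0,1/Q,\dots,1\}^m$, let $\omega(y,v)\le\eta^{-m}$ be the product of these densities, and let $g_{y,v}$, $w_{y,v}$ be the output. Then
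\[
\mathcal R(f)=\sum_v\int_{\X^{m+1}}\one\{\bar f(y_i)=v_i\ \forall i\}\;\omega(y,v)\,\frac{(f(x)-g_{y,v}(x))^2}{w_{y,v}(x)}\;\mu^{\otimes(m+1)}(\dd y,\dd x).
\]
Expanding the square gives $\mathcal R(f)=\langle\psi,\xi_f\rangle$, where
\[
\xi_f(y,x,v,j)=\one\{\bar f(y_i)=v_i\ \forall i\}\,f(x)^j,\qquad j=0,1,2,
\]
and $\psi$ depends only on the first phase. The inner product is that of $L^2$, with counting measure in $(v,j)$. We have $|\xi_f|\le1$ and $|\psi|\le2Q\eta^{-m}$, whatever the prior. By Lemma~\ref{lem:minimax}, a finite mixture of first phases achieves $\sup_{f\in G}\mathcal R(f)\le c_Q+\varepsilon$. Use \eqref{eq:cv} with $N'=N-m\ge N/2$, and let $\varepsilon\to0$ and $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seq}]
Take $G=F$, $I=\lceil\log_2n\rceil$ and $m=(I+6)n$. A partition generated by finitely many upper sets has finite height, as seen in Section~\ref{sec:strata}. Hence $\tau_m\le A(6n,\infty)\le12nV_n$.

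To bound $b_m$, consider a system of bumps in~$F$. If $x\le y$, $\varphi_j(y)>0$ and $i\neq j$, then
\[
f_0(y)=(f_0+\varphi_i)(y)\ge f_0(x)+\varphi_i(x).
\]
Together with the monotonicity of $f_0$, this shows that the blocks $\{\varphi_j\ge1/k,\ \lfloor kf_0\rfloor=l-1\}$, labelled by $l\in\{1,\dots,k\}$, have height at most~$k$. Deleting every index $j$ that occurs among the heaviest of these blocks, we obtain
\[
\tail_n\bigl(\mu(\varphi_j\ge1/k)\bigr)\le A(n,k)\le kV_n .
\]
The same argument with $6n$ and $k\to\infty$ gives $\tail_{6n}(\mu(\varphi_j>0))\le12nV_n$. Finally,
\[
\varphi_j\le2^{-I}\one\{\varphi_j>0\}+\sum_{i=1}^I2^{1-i}\,\one\{\varphi_j\ge2^{-i}\},
\]
so $b_m\le(12+2I)V_n$ by the subadditivity of tails. Theorem~\ref{th:lattice}, with $m$ in place of~$n$ and $\gamma=1$, yields $e_N^{\rm cv}\lesssim V_n\log^2n/\sqrt N$ for $N\ge Cn\log^4n$. Increasing $C$ completes the proof.
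\end{proof}

\section{Orders of convergence}
\label{sec:orders}

Define the gains over the simple Monte Carlo rate by
\begin{align*}
\alpha&=\sup\{a\ge0:e_n^{\rm non}=O(n^{-1/2-a})\},\\
\beta&=\sup\{a\ge0:e_n^{\rm seq}=O(n^{-1/2-a})\}.
\end{align*}
By Theorems \ref{th:lower}, \ref{th:str} and~\ref{th:seq}, these are exactly the decay exponents of $U_n$ and~$V_n$, and they do not change if only unbiased methods are allowed. In this section, constants may depend on the example.

\begin{theorem}\label{th:pairs}
For every $(\X,\le,\mu)$,
\[
\alpha\le\beta\le\min\bigl(2\alpha,\ \alpha+\tfrac12\bigr).
\]
Every pair of non-negative reals that satisfies these inequalities occurs for some countable ordered set.
\end{theorem}

Sequential sampling can thus at most double the gain. In particular, if any method beats the rate $n^{-1/2}$ by a power of~$n$, then so does random stratified sampling.

For the proof and the examples we use the following bound. Partition $\X$ into $N$ Borel cells, and group the cells into chains, in which every point of a cell lies below every point of the later cells. Given a family of height at most~$k$, call a cell \emph{mixed} if it meets at least two blocks. Along a chain, the largest label met increases strictly from one mixed cell to the next. Also, at most $N$ blocks meet a cell that is not mixed. Hence
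\begin{equation}\label{eq:cells}
A(N,k)\le\sum_{\text{chains}}(\text{mass of the $k$ heaviest non-singleton cells}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:pairs}]
We have $U_n^2\le V_n\le U_n$ because $A(n,k)\le1$, and $U_{6n}\le6\sqrt{2n}\,V_n$ by Lemma~\ref{lem:group}. This proves the inequalities.

Conversely, an admissible pair has the form $(a+\kappa/2,\ a+\kappa)$ with $a\ge0$ and $0\le\kappa\le1$. Let $\X$ be the union of mutually incomparable finite sets $\X_i$, $i\ge1$. The set $\X_i$ consists of $k_i=\lceil2^{\kappa i}\rceil$ antichains of size $\lceil2^{(1-\kappa)i}\rceil$, each lying entirely below the next. Spread a mass proportional to $i^{-2}2^{-ai}$ uniformly on~$\X_i$.

If $2n\le2^i<4n$, the singletons of $\X_i$ give $A(n,k_i)\ge\mu(\X_i)/2$. So $\alpha\le a+\kappa/2$ and $\beta\le a+\kappa$.

For the reverse inequalities, use singleton cells in $\X_i$ when $i\le\log_2n$. When $\log_2n<i\le n$, cut $\X_i$ into a chain of $K_i=\min(k_i,\lceil n/i\rceil)$ cells of mass at most $2\mu(\X_i)/K_i$, and note that $1/K_i\le i\,n^{-\kappa}$. Let the rest of $\X$ be one cell. There are $N=O(n\log n)$ cells, and \eqref{eq:cells} gives
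\[
A(N,k)\lesssim n^{-a-1}+n^{-a}\textstyle\sum_{i\le n}i^{-2}\min(1,k\,i\,n^{-\kappa}).
\]
Since $\min(1,z)\le\sqrt z$, we get $U_N\lesssim n^{-a-\kappa/2}$. Similarly $V_N\lesssim n^{-a-\kappa}\log n$.
\end{proof}

\begin{example}[The cube]
Cut $[0,1]^d$, with Lebesgue measure, into $K^d$ equal half-open cubes. They form a family of height at most $dK$, and they lie on at most $dK^{d-1}$ diagonal chains, so that $A(K^d,k)\le dk/K$. Thus $U_n\asymp n^{-1/(2d)}$ and $V_n\asymp n^{-1/d}$. We recover the exponents of \citet{novak} and \citet{papa}. Theorem~\ref{th:lower} also contains the nonsequential lower bound asked for by \citet[Section~2.1]{kunsch}.
\end{example}

\begin{example}[Partial monotonicity]
Let $f(x,i)$ be non-decreasing in a uniform variable $x\in[0,1]^d$, and arbitrary in an independent categorical variable $i\ge1$ whose probabilities are proportional to $i^{-1-\theta}$, $\theta>0$. Then
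\[
\alpha=\min\bigl(\theta,\tfrac1{2d}\bigr),\qquad\beta=\min\bigl(\theta,\tfrac1d\bigr).
\]
The lower bounds on $U_n$ and $V_n$ come from the first category, and from whole categories taken as a family of height one. For the upper bounds, cut each category $i\le n$ into $\lceil(n/i)^{1/d}\rceil^d$ cubes and let the rest be one cell. With $N=O(n\log n)$, \eqref{eq:cells} gives
\[
A(N,k)\lesssim n^{-\theta}+\textstyle\sum_{i\le n}i^{-1-\theta}\min\bigl(1,k(i/n)^{1/d}\bigr),
\]
and we conclude as above. Sequential sampling improves the order of convergence if and only if $\theta>1/(2d)$.
\end{example}

\section{Discussion}
\label{sec:disc}

Stratification and control variates, the two unbiased techniques examined by \citet{basak} on the interval, suffice on every ordered space, provided that the strata are random and that the control variate is learned and combined with importance sampling. By Corollaries \ref{cor:str} and~\ref{cor:seq}, the requirement of unbiasedness never costs more than a logarithmic power in the number of evaluations.

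We do not know how far the factors $\log^3n$ and $\log^4n$ can be reduced. They have no effect on orders of convergence. However, when $U_n$ and $V_n$ are only as small as a low power of $1/\log n$, our upper bounds do not improve on the simple Monte Carlo method.

Only evaluations of~$f$ are counted here. The mixtures given by Lemma~\ref{lem:minimax} are not explicit, and computing good ones efficiently is an open problem. It would also be interesting to know whether the $O(\log n)$ rounds of Section~\ref{sec:seq} can always be replaced by two stages, as in the algorithm of \citet{novak}.

\end{document}
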